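# The Exact Power of First-Order Verifiable Abstractions with Memory for Generalized Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized planning looks for one plan that solves a whole family of instances. A standard way to obtain such a plan with a correctness guarantee is to solve a sound abstraction, usually a qualitative numerical planning (QNP) problem. Cui, Kuang and Liu gave a first-order test that suffices for soundness. In this paper, we determine which problems have a solvable abstraction that passes this test. We consider finite instances, deterministic actions and iteration-free refinements. We require state constraints to be proved, and we allow the agent write-once memory.

We first show that a verified, solvable QNP abstraction exists if and only if the bounded arithmetic theory $V^1$ proves that every instance has a plan. We then characterize the strictly larger class obtained with bounded QNPs. For these, the test is complete if and only if the groundings of every finitely valid first-order sentence have logspace-uniform Extended Frege proofs. Finally, we show that the method is unconditionally complete for monadic STRIPS problems with first-order initial and goal conditions, and that memory is necessary even there.

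## 1 Introduction

In generalized planning, one plan has to solve infinitely many instances. For example, "carry a ball to the other room until none is left" works for any number of balls. Testing alone cannot in general establish that such a plan is correct. Automatic methods that come with completeness theorems are known only for special classes, such as one-dimensional problems [Hu and Levesque, 2010].

Abstraction is a widely used route to correctness. Bonet and Geffner [2018] map the instances to a single QNP [Srivastava et al., 2011], whose solutions carry over when the abstraction is sound. Cui et al. [2021] placed this approach in the situation calculus, building on Banihashemi et al. [2017]. Abstractions have been learned from samples [Bonet et al., 2019], derived for baggable domains [Dong et al., 2025], and generated by language models [Cui et al., 2026].

Cui et al. [2022; 2023] showed how to check soundness with a first-order prover. They replace reachability by state constraints, and transitive closure by first-order axioms. To show that a count changes by one, they show that exactly one object changes its status. Their later paper uses bounded QNPs, in which numerical effects are exactly $\pm1$.

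This test is only sufficient, and it looks weak: it has no arithmetic, and it cannot use the finiteness of an instance. Stein et al. [2026] observe that it has been demonstrated only on simple domains, and prove generalized plans correct in Lean instead. To our knowledge, it has remained unknown which problems the method can certify at all.

In this paper, we answer this question for finite instances, deterministic actions and iteration-free refinements, with state constraints checked by the prover. We let the agent keep notes on a write-once scratchpad that has no effect on the world. Our characterizations are as follows.

| Abstraction, with a scratchpad | It exists if and only if |
|---|---|
| sound and solvable | a polynomial-time algorithm solves all instances (Proposition 2) |
| verified, and solvable as a QNP | $V^1$ proves that all instances are solvable (Theorem 1) |
| verified, and solvable as a bounded QNP | $V^1$ proves this from true non-halting statements about counter machines (Theorem 2) |

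Here $V^1$ is the standard theory of polynomial-time reasoning. So for QNPs, strengthening the prover by exact counting and the induction of $V^1$ would not certify any new problem.

We then ask whether every problem with a sound solvable abstraction has a verified one. For QNPs the answer is no. For bounded QNPs the question is equivalent to a uniform optimality property of Extended Frege (Theorem 3). Finally, every solvable monadic STRIPS problem with first-order initial and goal conditions has a verified, solvable QNP abstraction (Theorem 4). This fails without the scratchpad.

Several ingredients come from earlier work. Auxiliary state is classical in verification [Owicki and Gries, 1976], and appears in planning as registers [Bonet et al., 2024]. Csirmaz [1981] and Bergstra and Tucker [1983] compared program logics with theories of induction. Lotan and Shoham [2024] give sound first-order rules for termination over finite domains. We use the witnessing method of Cook [1975] and Buss [1986], the theory of optimal proof systems of Krajíček and Pudlák [1989], and the flatness theorem of Leroux [2013]. Our main idea is that the loops of an abstraction can establish the facts about finite structures that the prover lacks.

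## 2 Preliminaries

### 2.1 Generalized Planning Problems and Golog

We use basic action theories [Reiter, 2001] with the situation argument suppressed. Formulas belong to first-order logic with the reflexive transitive closure operator TC on tuples.

**Definition 1.** A generalized planning (g-planning) problem $\mathcal G$ consists of:

- a finite set $\tau$ of relational fluents;
- finitely many deterministic action types $A(\bar x)$, each with a precondition and, for every fluent, a formula defining its value after the action;
- an initial condition $I$ and a goal $G$.

A *state* is a finite $\tau$-structure. An *instance* is a state satisfying $I$.

We assume that $I$ asserts the existence of two objects. Constants are represented by static unary fluents.

**Example 1.** The problem *Pairs* has fluents $open$ and $left(x)$. Initially $open$ holds and all objects are left. The goal is that none is left. One action removes two objects. Another removes one object and requires $open$. Both make $open$ false. Every instance is solvable, but the first action must depend on the parity of the number of objects.

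We use iteration-free Golog programs:
$$\delta ::= A(\bar x)\ \mid\ \varphi?\ \mid\ \delta;\delta\ \mid\ (\delta|\delta)\ \mid\ \pi x.\delta .$$
Regression unfolds such a program into finitely many cases. Each case has object parameters, a formula expressing executability, and formulas defining the resulting state.

**Definition 2.** A *scratchpad extension* of $\mathcal G$ adds finitely many fluents $W$, all initially empty. Each has an action $write_W(\bar x)$, which is always possible and whose only effect is to add $W(\bar x)$. The original actions and the goal are unchanged.

Erasing the write actions from a plan gives a plan for the original instance.

### 2.2 QNP Abstractions and the First-Order Test

A QNP has a set $F$ of Boolean variables and a set $V$ of variables over $\mathbb N$. Its initial condition $Init$, its goal $Goal$ and its action preconditions $pre_a$ are conjunctions of literals $p$, $\neg p$, $v=0$ and $v>0$. Effects are Boolean literals, $v{\uparrow}$ and $v{\downarrow}$, where $v{\downarrow}$ requires $v>0$.

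Under the *qualitative* semantics, a numerical effect changes the variable by any positive amount that keeps it in $\mathbb N$. Under the *bounded* semantics, the amount is one.

A qualitative state gives the truth values of the literals. A policy $\pi$ is a partial map from qualitative states to applicable actions. Trajectories stop at the first goal. The policy is a *solution* if every maximal trajectory from a valuation satisfying $Init$ is finite and ends in a goal. Let $H_\pi$ be the graph of qualitative transitions under $\pi$ that are reachable from $Init$.

**Proposition 1** [Srivastava et al., 2011; Bonet and Geffner, 2020]. *A qualitative solution $\pi$ is defined at every non-goal node of $H_\pi$. Every nonempty closed walk of $H_\pi$ decrements some variable that it does not increment.*

This holds over $\mathbb N$ for the usual reason. Consider a walk from an initial node in which every variable that is decremented infinitely often is also incremented infinitely often. It is realized by choosing the initial values and the increments large enough.

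An *abstraction* of $\mathcal G$ is a QNP together with a refinement mapping $m$ into a scratchpad extension of $\mathcal G$. It is *memoryless* if the extension adds nothing. The mapping sends each $p\in F$ to a sentence, each $v\in V$ to a counting term $\#\bar x.\varphi_v(\bar x)$, and each action to an iteration-free program. Thus $m(v>0)$ is $\exists\bar x\,\varphi_v$.

For a state constraint $J$, the verification tasks are:

- **T1.** If $I$ holds and the scratchpad is empty, then $J\wedge m(Init)$ holds.
- **T2.** If $J$ holds, then $m(a)$ is executable iff $m(pre_a)$ holds.
- **T3.** If $J$ holds, then every execution of $m(a)$ preserves $J$ and changes the Boolean features exactly as $a$ prescribes. For $v{\downarrow}$, the set defined by $\varphi_v$ loses exactly one tuple and gains none. For $v{\uparrow}$, it gains exactly one and loses none. Otherwise it is unchanged.
- **T4.** $J\wedge m(Goal)$ implies $G$.

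By regression, each task is a sentence. To pass it to a first-order prover, each TC formula is treated as a new predicate. Axioms say that this predicate is reflexive and transitive and contains its base relation. A schema says that it is contained in every definable relation with these properties; compare Lev-Ami et al. [2009]. We write $\models_{fo}$ for first-order entailment from these axioms.

**Definition 3.** An abstraction is *verified* if T1–T4 are $\models_{fo}$-valid for some sentence $J$. It is *sound* for a given semantics if T1–T4 hold in all finite states for some class $J$ of states, where the numerical part of T3 only requires the counts to change as that semantics allows.

A verified abstraction is sound for both semantics. Our test is Corollary 1 of Cui et al. [2022], with their treatment of counting and with the frame conditions made explicit. They take the state constraints as input, whereas we check them. Otherwise one could supply the tasks themselves as constraints.

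The constraint can also be eliminated. Add a Boolean variable mapped to $J$, put it in $Init$, $Goal$ and all preconditions, and begin every refinement with $J?$. The result passes the test with constraint $\top$.

We will use a semantic description of $\models_{fo}$. A *general state* is a possibly infinite structure together with a family $\mathcal R$ of relations such that:

1. $\mathcal R$ contains the fluents and is closed under first-order definitions with parameters;
2. each $2k$-ary member of $\mathcal R$ has a least reflexive and transitive superset within $\mathcal R$.

TC denotes this superset, with parameters carried as extra coordinates. General states satisfy the TC axioms. Conversely, a model of the axioms is a general state when $\mathcal R$ consists of its definable relations. So $\models_{fo}$ means truth in all general states. Actions leave $\mathcal R$ unchanged.

### 2.3 Bounded Arithmetic

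We follow Cook and Nguyen [2010]. There are two sorts: numbers, and finite sets of numbers, called strings. A $\Sigma^B_0$ formula has only bounded number quantifiers. A $\Sigma^B_1$ formula may in addition begin with bounded existential string quantifiers.

The theory $V^0$ consists of the basic axioms for $0,1,+,\cdot,\le$ and string length, together with $\Sigma^B_0$ comprehension. The theory $V^1$ has $\Sigma^B_1$ comprehension, and is the two-sorted form of Buss's $S^1_2$. We use the following facts from that book.

- **A1.** $V^1$ proves $\Sigma^B_1$ induction and defines the polynomial-time functions, including cardinality with its usual properties.
- **A2** (Parikh's theorem). If $V^1$ proves $\forall\bar x\bar X\,\exists Y\varphi$ with $\varphi$ bounded, then it proves this with a polynomial bound on $Y$.
- **A3.** Every $\forall\Sigma^B_1$ theorem of $V^1$ is a theorem of $VP$. This is $V^0$ with the bit recursion schema $\exists X\,\forall i<y\,[X(i)\equiv\varphi(i,X^{<i})]$ for $\varphi\in\Sigma^B_0$.
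- **A4.** $V^1$ proves that Extended Frege (EF) proofs are sound. The propositional translations of each $\forall\Sigma^B_0$ theorem of $V^1$ have EF proofs constructible in polynomial time.

A state on $[n]=\{0,\dots,n-1\}$ is coded by strings. That it satisfies a fixed formula is a $\Sigma^B_1$ statement: there is an *evaluation record*, which lists the table of each subformula and the stages of Warshall's algorithm for each TC. In $VP$, records exist by bit recursion, and they are correct by $\Sigma^B_0$ induction. Hence, in any model of $VP$, a state on $[n]$ with all string-coded relations is a general state, and records describe truth in it.

**Definition 4.** $Solv(\mathcal G)$ is the sentence: for every $n$ and every instance on $[n]$, some string codes a plan for it, together with the intermediate states and their evaluation records.

This sentence mentions no algorithm, no abstraction and no bound on plan length.

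## 3 Proof-Theoretic Characterization for QNPs

In this section, we first reduce a $V^1$ proof to finitely many first-order facts. We then show that an abstraction can establish these facts by running loops.

Let $Ord$ say that $<$ is a strict linear order with two distinct endpoints, in which every non-greatest element has a successor and every non-least element has a predecessor. The lexicographic order on tuples then has the same properties. We write $R^{<\bar x}$ for $\{\bar y\in R:\bar y<\bar x\}$.

**Definition 5.** A *schedule* is a finite list of sentences that starts with $Ord$. Each later sentence has one of the following forms, where $\bar x$ is nonempty:

- $Least(\theta)$: for all $\bar p$, if some $\bar x$ satisfies $\theta(\bar x,\bar p)$, then a least one does;
- $Rec(R,\varphi)$: $\forall\bar x\,[R(\bar x)\equiv\varphi(\bar x,R^{<\bar x})]$, where $R$ is a new symbol.

Apart from the displayed use of $R$, the formulas $\theta$ and $\varphi$ mention only $\tau$, $<$ and symbols introduced earlier.

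**Lemma 1.** *Let $\psi$ be a sentence over $\tau\cup\{<\}\cup\sigma$, where $\sigma$ consists of new relation symbols of positive arity. Suppose $V^1$ proves that every $\tau$-state on $[n]$ with $n\ge2$, in its natural order, has an expansion satisfying $\psi$. Then $\Gamma\models_{fo}\psi$ for some schedule $\Gamma$ whose new symbols include $\sigma$. If $\psi$ is TC-free, then so is $\Gamma$.*

*Proof.* Start from $Ord$. For countably many rounds, add $Least(\theta)$ and $Rec(R_\varphi,\varphi)$ for all formulas of the current vocabulary. Use only TC-free formulas if $\psi$ is TC-free. Call the resulting theory $T$.

Let $M$ be a model of $T$, and of the TC axioms if TC is in use. Below, "definable" allows parameters. We build a model of $VP$ from $M$.

*Numbers.* Let $0$ be the least object, and identify $\bar x$ with $(0,\bar x)$. Then $M^k$ is a proper initial segment of $M^{k+1}$. Let $N=\bigcup_kM^k$. Every element $x$ of $N$ has a successor $Sx$, and every nonzero element has a predecessor. By $Least$, induction holds for definable properties inside each $M^k$.

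*Arithmetic.* On $M^k$, consider the partial operations given by
$$x+0=x,\qquad x+Sy=S(x+y),\qquad x\cdot0=0,\qquad x\cdot Sy=x\cdot y+x,$$
which are undefined when a value leaves $M^k$. Their graphs are given by $Rec$, with $y$ in the leading coordinates. By induction, they are single-valued and monotone, and they agree for different $k$.

Let $x,y\in M^k$. Three inductions inside $M^{2k}$ show that the following left-hand sides are defined, and that
$$x+y\le(y,x),\qquad (y,\bar0)+x=(y,x),\qquad x\cdot y\le(y,\bar0).$$
The step for the first is $S(x+y)\le S(y,x)\le(Sy,x)$. The second is by induction on $x$. The step for the third is $x\cdot y+x\le(y,\bar0)+x=(y,x)<(Sy,\bar0)$. So both operations are total on $N$. With $1=S0$, the basic number axioms hold.

*Strings.* Take the definable subsets of the sets $M^k$. The length of a string is its least strict upper bound, which exists by $Least$.

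Fix a $\Sigma^B_0$ formula, values for its parameters, and a bound on its remaining free variable. All its terms then take values in one $M^k$, so it translates into a formula over $M$. This gives comprehension. Bit recursion follows from $Rec$, with the parameters in the leading coordinates. We have obtained a model of $VP$.

Let $n$ be the least number outside $M$. Then $[n]=M$, and the string-coded relations on $[n]$ are exactly the definable ones. The statement in the hypothesis is $\forall\Sigma^B_1$, so by A3 it holds in our model. Hence $\psi$ is true in $M$ under some definable interpretation of $\sigma$. By $Least$, we can select the least tuple of parameters that works. This makes the definitions parameter-free.

So every model of $T$ satisfies $\psi(\bar\lambda)$ for some parameter-free definitions $\bar\lambda$. By compactness, a finite part of $T$ entails $\psi(\bar\lambda_1)\vee\dots\vee\psi(\bar\lambda_s)$. Define $\sigma$ by the first $\bar\lambda_i$ that works. These definitions are $Rec$ sentences without a recursive call. Add the defining sentences of all symbols on which they and the finite part depend, and list everything in order of introduction. ∎

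We next express that a table contains a plan. For each $P\in\tau$, take a symbol $P^*$ with $k$ extra arguments $\bar t$. The relations $P^*(\bar t,\cdot)$ form *row* $\bar t$. The sentence $Plan_k$ is the conjunction of:

- $Start$: the first row is the current state;
- $Steps$: each later row equals the preceding row, or results from it by a possible action;
- $End$: the last row satisfies $G$.

**Lemma 2.** *Let $\Gamma$ be a schedule that introduces the symbols $P^*$. If $I\wedge\Gamma\models_{fo}Plan_k$, then $\mathcal G$ has a verified abstraction that is solvable under both semantics. If the implication holds only in finite states, then $\mathcal G$ has an abstraction that is sound and solvable under both semantics.*

*Proof.* We argue in general states. For the second claim, read the same argument in finite states.

The abstraction runs phases $1,\dots,r$. Phase $i$ owns some scratchpad fluents, including a *clock* $U_i$. It has an invariant $J_i$, and a program $\delta_i$ that writes to no other scratchpad fluent. Let $E_i$ say that the fluents owned by phases $i,\dots,r$ are empty. A clock is *full* if it contains all tuples. We will ensure:

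- **(a)** If $J_i$ holds and $U_i$ is not full, then $\delta_i$ is executable. Every execution preserves $J_i$ and adds exactly one tuple to $U_i$.
- **(b)** $I\wedge E_1$ implies $J_1$. If $U_i$ is full and $i<r$, then $J_i\wedge E_{i+1}$ implies $J_{i+1}$. If $U_r$ is full, then $J_r$ implies $G$.

Given this, take variables $v_i$ with $m(v_i)=\#\bar x.\neg U_i(\bar x)$. Initially all are positive, and the goal is that all are zero. Action $a_i$ has precondition $v_1=\dots=v_{i-1}=0\wedge v_i>0$ and effect $v_i{\downarrow}$. Its refinement is $m(pre_{a_i})?;\delta_i$. Counting the variables down in turn solves this QNP under both semantics. Put
$$J\ \doteq\ (m(Goal)\wedge G)\ \vee\ \bigvee_i\big(m(pre_{a_i})\wedge J_i\wedge E_{i+1}\big).$$
The preconditions and the goal are mutually exclusive, so T1–T4 follow from (a) and (b).

There is one phase for each sentence of $\Gamma$, followed by a phase that executes the plan. Every invariant except the last includes $I$ and the earlier sentences of $\Gamma$. These are preserved because their symbols do not change. We describe the remaining conjuncts.

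**1. The phase for $Ord$.** It owns $<$ and a binary clock $U$. Call $x$ *done* if $\forall y\,U(x,y)$, and *active* if it is not done and $\exists y\,U(x,y)$. The invariant says:

- at most one object is active;
- if $y<x$, then $y$ is done and $U(x,y)$ holds;
- if $x$ is active, $y$ is done and $U(x,y)$ holds, then $y<x$;
- the done objects, if there are any, form a discrete linear order with endpoints under $<$.

The program picks $x,y$ with $\neg U(x,y)$, where $x$ must be the active object if there is one. If $y$ is done, it writes $y<x$. Then it writes $U(x,y)$.

Such a pair exists while $U$ is not full. Only the status of $x$ can change, and the first three conditions are preserved. If $x$ becomes done, then it lies above all previously done objects and below none. Appending a greatest element preserves the fourth condition. When $U$ is full, $Ord$ holds.

In all later phases, the invariant says that the clock $U$ is full or equals $\{\bar x:\bar x<\bar c\}$ for some tuple $\bar c$, called the *cursor*. Each program ends by writing $U(\bar c)$. By $Ord$, this condition holds initially and is preserved.

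**2. The phase for $Least(\theta)$.** The program only advances the cursor. The invariant says: for all $\bar p$, if some $\bar x\in U$ satisfies $\theta(\bar x,\bar p)$, then a least tuple does. If $\bar c$ is the first witness to enter $U$, then it is the least witness. So the invariant is preserved. When $U$ is full, it gives $Least(\theta)$.

**3. The phase for $Rec(R,\varphi)$.** It also owns $R$. The program writes $R(\bar c)$ if $\varphi(\bar c,R^{<\bar c})$ holds, and then advances the cursor. The invariant is
$$\forall\bar x\,[R(\bar x)\equiv U(\bar x)\wedge\varphi(\bar x,R^{<\bar x})].$$
It is preserved because writing $R(\bar c)$ does not change $R^{<\bar x}$ for $\bar x\le\bar c$. When $U$ is full, it gives $Rec(R,\varphi)$.

**4. The execution phase.** Its clock has arity $k$. The invariant contains $Ord$, $Steps$ and $End$, which mention only the scratchpad. It also says that the current $\tau$-state is the row of the cursor, or the last row if the clock is full. It holds on entry because $I\wedge\Gamma$ implies $Plan_k$.

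If there is a next row and it differs from the current one, the program picks and performs a possible action that produces it. Such an action exists by $Steps$. The program then advances the cursor. When the clock is full, $End$ gives $G$. ∎

For the converse direction, we need a termination bound inside $V^1$.

**Lemma 3.** *Let $\pi$ be a qualitative solution. There is a polynomial $p$ such that $V^1$ proves: every $\pi$-trajectory from $Init$ whose values are at most $B$ has fewer than $p(B)$ steps.*

*Proof.* By $\Sigma^B_0$ induction, the trajectory stays in $H_\pi$. For each set $E$ of edges, we give a strict bound $p_E$ on the length of segments that use only edges of $E$. The induction on $|E|$ takes place outside the theory.

Let $p_\emptyset=1$. For $E\neq\emptyset$, let $L=\sum_{e\in E}p_{E\setminus\{e\}}(B)$. Then every block of $L$ consecutive steps of the segment uses all of $E$.

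Suppose some variable is decremented and never incremented in $E$. Each block lowers it, so the segment has fewer than $(B+1)L$ steps.

Otherwise, by Proposition 1, no closed walk has edge set $E$. So there are $e,e'\in E$ such that no walk in $E$ uses $e'$ after $e$. The segment then has fewer than $2L$ steps.

Both arguments are $\Sigma^B_0$ inductions along the segment. Take $p_E=(B+2)L$. ∎

The following theorem gives the characterization. Its third item allows the prover all of $V^1$, including exact counting.

**Theorem 1.** *For every g-planning problem $\mathcal G$, with scratchpads allowed, the following are equivalent:*

1. *$V^1\vdash Solv(\mathcal G)$.*
2. *$\mathcal G$ has a verified abstraction that is solvable under the qualitative semantics.*
3. *$\mathcal G$ has a qualitatively solvable abstraction and a sentence $J$ for which $V^1$ proves T1–T4 in all states, with numerical effects read as comparisons of counts.*

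*Proof.* **1 implies 2.** By A2, there is a $k$ such that $V^1$ proves that every instance on $[n]$ has a plan with fewer than $n^k$ steps. Repeating the last state fills a table. So Lemma 1 applies to the sentence $I\supset Plan_k$, and Lemma 2 gives the abstraction.

**2 implies 3.** A state in a model of $V^1$ is a general state, so it satisfies the tasks. Moreover, $V^1$ proves that adding or removing one tuple changes a cardinality by one.

**3 implies 1.** Let $\pi$ be a solution, and reason in $V^1$. Fix an instance on $[n]$. All counts are at most $B=n^d$, for a fixed $d$.

We show by $\Sigma^B_1$ induction on $\ell$ that there is a sequence of executions of refinements, with records and feature values, such that:

- it starts at the instance, and $J$ holds initially and after each execution;
- its feature values form a $\pi$-trajectory from $Init$;
- it has $\ell$ high-level steps, or it ends in a high-level goal.

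T1 gives the base case. For the step, $\pi$ is defined at a non-goal node by Proposition 1. T2 supplies an execution, and T3 shows that it extends the sequence.

At $\ell=p(B)$, Lemma 3 forces the sequence to end in a high-level goal. By T4, $G$ holds there. Erasing the write actions gives a plan. ∎

If $\mathcal G$ is TC-free, then so is the abstraction constructed, and the prover needs no TC axioms. Item 2 is recursively enumerable, so a suitable abstraction can be found by search whenever item 1 holds.

**Example 2.** Suppose that each job can be done by exactly three workers, and each worker can do exactly three jobs. An action permanently assigns a free, capable worker to a free job. The goal is to assign all jobs.

Suppose a matching leaves a job free and has no augmenting path. Let $S$ be the set of jobs reachable from that job by alternating paths. Then $S$ has fewer than $|S|$ neighbours. Counting edges shows that it has at least $|S|$ neighbours, a contradiction. So the matching can be enlarged. This argument uses only counting and $\Sigma^B_1$ induction. By Theorem 1, the problem has a solvable QNP abstraction that a plain first-order prover verifies.

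The same construction identifies the problems that have a sound solvable abstraction.

**Proposition 2.** *Under either semantics, $\mathcal G$ has a sound solvable abstraction with a scratchpad iff some polynomial-time algorithm returns a plan for every instance.*

*Proof.* **Only-if direction.** No valuation repeats on a trajectory of a solution. With $B=n^d$ as above, there are therefore at most $2^{|F|}(B+1)^{|V|}$ high-level steps. Each can be carried out by evaluating fixed formulas on polynomially many tuples.

**If direction.** On finite ordered structures, the tableau of a polynomial-time machine is defined by first-order recursion on time [Immerman, 1999]. So a schedule defines the table of states visited by the returned plan. For large $k$, the sentence $I\wedge\Gamma\supset Plan_k$ is true in finite states. Apply the second part of Lemma 2. ∎

## 4 Proof-Theoretic Characterization for Bounded QNPs

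A bounded QNP can simulate a counter machine. Its solvability can therefore carry information that the prover does not have. We now determine exactly how much.

A counter machine $K$ has finitely many counters, initially zero. An instruction increments a counter, or tests one for zero and decrements it if it is positive, or halts. Let $NoHalt(K)$ say that no string codes a halting run of $K$.

**Definition 6.** $V^1_+$ is $V^1$ together with all true sentences $NoHalt(K)$.

A proof needs only one such axiom, since finitely many machines can be interleaved.

Let $\mathcal E^2$ be the closure of zero, successor, projections, addition and multiplication under composition and primitive recursion with values truncated by a polynomial. By Ritchie [1963], these are the functions computable in linear space on binary input. They include all polynomially bounded functions computable in logarithmic space on unary input. Predicates in $\mathcal E^2$ are closed under Boolean operations and bounded quantifiers. By $\Sigma^B_1$ induction, $V^1$ defines these functions on its number sort and proves their recursion equations.

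**Lemma 4.** *$V^1_+$ proves every true sentence $\forall x\,f(x)=0$ with $f\in\mathcal E^2$.*

*Proof.* By induction on the definition of $f$, build a counter machine subroutine that computes $f$, preserves its arguments and clears its work counters. The initial functions are counting loops. Composition is sequencing, and recursion is a loop over the last argument.

Truncation keeps all values, and hence all running times, polynomial in the arguments. So $\Sigma^B_1$ induction on each loop proves that the run exists and has the stated result.

Let $K$ compute $f(0),f(1),\dots$ and halt at the first nonzero value. Then $K$ does not halt. One more induction shows in $V^1$ that a least $x$ with $f(x)\ne0$ would yield a halting run. ∎

We describe runs of $K$ by tables. Take a relation $St_q(\bar t)$ for each control state and a relation $C_j(\bar t,\bar x)$ for each counter, where $\bar t$ and $\bar x$ are $k$-tuples. These give the configuration *after* $\bar t$, with counters represented by sets. The configuration *before* $\bar t$ is the one after its predecessor, or the initial one if $\bar t$ is least.

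The sentence $Run_k$ says that each configuration has exactly one control state, and that each step follows the instruction of $K$. A zero test is an emptiness test. An increment or decrement adds or removes exactly one tuple. A halting configuration is repeated. The sentence $Halt_k$ says that the configuration before some $\bar t$ is halting.

$V^1$ proves that a table satisfying $Run_k$ exists on $[n]$, by using initial segments as the sets. It also proves, by induction, that the cardinalities in any such table follow the run of $K$. So in any such table, $Halt_k$ holds iff $K$ halts in fewer than $n^k$ steps.

**Theorem 2.** *With scratchpads allowed, $\mathcal G$ has a verified abstraction that is solvable under the bounded semantics iff $V^1_+\vdash Solv(\mathcal G)$.*

*Proof.* **Only-if direction.** Let $\pi$ be a solution. Since valuations do not repeat, the following is true:

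> For every $B$ and every initial valuation with values at most $B$, the run of $\pi$ reaches a goal or a value above $B$ within $2^{|F|}(B+1)^{|V|}$ steps.

Valuations with values at most $B+1$ have codes polynomial in $B$. The run, stopped when it exceeds $B$, is therefore defined by truncated recursion. So the statement has the form in Lemma 4, and $V^1_+$ proves it.

Now build executions as in the proof of Theorem 1, for as long as $\pi$ is defined. By T3 and induction, their feature values coincide with the run of $\pi$. These values never exceed $B=n^d$. So the run reaches a goal, and T4 gives $G$.

**If direction.** Suppose $V^1+NoHalt(K)\vdash Solv(\mathcal G)$, where $K$ does not halt. Then $V^1$ proves that, for each instance, there is a plan or a halting run of $K$. By A2, there is a $k$ for which this witness has fewer than $n^k$ steps. So Lemma 1 gives a schedule with
$$\Gamma\models_{fo}Run_k\wedge(I\supset Plan_k\vee Halt_k).$$

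Take the phases of Lemma 2, and insert one more just before the execution phase. It has a $k$-ary clock $U$, and its program only advances the cursor. Its invariant contains $I$, $\Gamma$, the cursor condition, and
$$\forall\bar t\,[U(\bar t)\supset\text{the configuration before }\bar t\text{ is not halting}].\tag{$*$}$$

Define the *current configuration* to be the initial one if $U$ is empty, and otherwise the one after the greatest tuple of $U$. Add a Boolean variable $p_q$ for each control state and a numerical variable $c_j$ for each counter. Map them to the control state and the set sizes of the current configuration. Extend $Init$ to describe the initial configuration of $K$.

These features do not change in earlier phases, because $U$ is empty. They do not change in the execution phase, which modifies none of their symbols.

Give the new phase one high-level action for each branch of each non-halting instruction. Each has the usual precondition and clock effect of the phase. In addition, it requires the control state and test outcome of its branch, and has the effects of that branch on the $p_q$ and $c_j$. Its refinement tests the mapped precondition and advances the cursor.

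T2 holds because a cursor exists. The effects required by T3 follow from $Run_k$. Condition $(*)$ is preserved because every precondition specifies a non-halting control state. When $U$ is full, $(*)$ gives $\neg Halt_k$, and hence $Plan_k$. The remaining checks are those of Lemma 2. So the abstraction is verified.

Under the bounded semantics, the variables $p_q$ and $c_j$ follow the run of $K$, whatever the initial clock values. Since $K$ never halts, some action is applicable until all clock variables are zero. Each action decrements a clock variable, and none increments one. So the abstraction is solvable. ∎

**Proposition 3.** *Some problem has a memoryless verified abstraction that is solvable under the bounded semantics, but has no verified, qualitatively solvable abstraction with any scratchpad.*

*Proof.* For a two-counter machine $K$, let $\mathcal G_K$ have nullary fluents for the control states, and unary fluents $Used$, $C_1$ and $C_2$ that are initially empty. Each action simulates one instruction and marks a new object as used. An increment puts that object in $C_j$, and a decrement removes an object from $C_j$. The goal is that all objects are used. All instances are solvable iff $K$ does not halt.

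Abstract by the control state and the counts of $C_1$, $C_2$ and $\neg Used$. With the constraint $C_1\cup C_2\subseteq Used$, this abstraction is verified. It is solvable under the bounded semantics if $K$ does not halt.

The machines with $V^1\vdash Solv(\mathcal G_K)$ form a recursively enumerable set of non-halting machines. So some non-halting machine lies outside this set. Apply Theorem 1. ∎

## 5 Completeness of the Test

Call the test *complete* for a semantics if every g-planning problem with a sound solvable abstraction has a verified solvable one. Scratchpads are allowed in both. By Propositions 2 and 3, the test is incomplete for the qualitative semantics. We now turn to the bounded semantics.

For a TC-free relational sentence $\theta$, its *grounding* $\|\theta\|_n$ is the propositional formula obtained by expanding the quantifiers over $[n]$ and evaluating equalities.

**Theorem 3.** *The following are equivalent:*

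1. *The test, with scratchpads, is complete for the bounded semantics.*
2. *For every TC-free sentence $\theta$ true in all finite structures, an EF proof of $\|\theta\|_n$ can be computed from $1^n$ in logarithmic space.*
3. *$V^1_+$ proves every true $\forall\Sigma^B_0$ sentence.*

*Proof.* **1 implies 2.** Consider the problem with no actions and goal $\theta$, whose instances are all structures with at least two objects. The empty plan solves every instance. By Proposition 2, item 1 and Theorem 2, there is a non-halting $K$ such that $V^1+NoHalt(K)$ proves that all these structures satisfy $\theta$.

By A2, for some $k$, $V^1$ proves that every ordered structure on $[n]$ with $n\ge2$ satisfies
$$Run_k\wedge\neg Halt_k\supset\theta .$$
Apply Lemma 1, with the table symbols in $\tau$ and with $\sigma$ empty. We obtain a TC-free schedule $\Gamma$ and one fixed first-order proof of $\theta$ from $\Gamma$, $Run_k$ and $\neg Halt_k$.

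Ground this proof over $[n]$, in the manner of Paris and Wilkie [1985]. Each inference becomes polynomially many Frege steps, in a fixed pattern indexed by tuples from $[n]$. Replace the atoms of $=$, $<$ and the table by their truth values in the natural order and the actual run of $K$. These values are computable in logarithmic space, since the counters stay at most $n^k$. The assumptions are discharged as follows.

- $Ord$, $Run_k$ and $\neg Halt_k$ become true variable-free formulas of bounded depth. They are proved by evaluation.
- The equality axioms become trivial tautologies.
- A $Least$ sentence becomes instances of "if one of $\alpha_1,\dots,\alpha_N$ holds, then a first one holds". This is proved for each prefix of the list in turn.
- In a $Rec$ sentence, delete the atoms $R(\bar y)$ that are guarded by a false comparison $\bar y<\bar x$. What remains defines each atom $R(\bar x)$ from earlier atoms. These are extension axioms.

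The result is an EF proof of $\|\theta\|_n$. Producing it requires only a constant number of counters of polynomial size. The case $n=1$ is a single fixed proof.

**2 implies 3.** Let $\forall\bar x\bar X\varphi$ be true, with $\varphi\in\Sigma^B_0$. Let $t(\bar x,|\bar X|)$ bound its arguments and all values of terms in $\varphi$. Let $\theta$ say:

> If $<$ is a linear order and two ternary relations satisfy the recursion equations of partial addition and multiplication on it, then $\varphi$ holds for the unary relations $\bar X$ and all $\bar x$ for which $t$ is defined.

Then $\theta$ is true in all finite structures. By taking $n>t$, $V^1$ proves that the truth of $\theta$ in all finite structures implies $\forall\bar x\bar X\varphi$.

Write "$Y$ is an EF proof of $\|\theta\|_n$" as $\exists Z\,P(n,Y,Z)$. Here $P$ is $\Sigma^B_0$, and $Z$ records the run of a logspace proof checker. By item 2, suitable strings $Y_n$ and $Z_n$ are computable from $1^n$ in logarithmic space. So their bits are $\mathcal E^2$ functions of $n$ and the position.

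Substituting these functions into $P$ gives an $\mathcal E^2$ predicate that is true for all $n\ge1$. By Lemma 4 and comprehension, $V^1_+$ proves that each $\|\theta\|_n$ has an EF proof. By A4, it proves that each is a tautology. An induction on the fixed sentence $\theta$ then shows that $V^1_+$ proves $\theta$ true in every finite structure.

**3 implies 1.** Suppose $\mathcal G$ has a sound solvable abstraction. By Proposition 2, it has a polynomial-time planner. We may assume that the planner is clocked, and that it also outputs the intermediate states and their records.

Consider the statement that, for every instance with its record and every complete computation of the planner on it, the output is a plan with correct records. This is a true $\forall\Sigma^B_0$ sentence, so $V^1_+$ proves it. Since $V^1$ proves that computations exist, $V^1_+\vdash Solv(\mathcal G)$. Apply Theorem 2. ∎

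A propositional proof system is *p-optimal* if proofs in any other system can be translated into it in polynomial time. Whether any p-optimal system exists is a long-standing question [Krajíček and Pudlák, 1989].

**Corollary 1.** *If the test, with scratchpads, is complete for the bounded semantics, then EF is p-optimal. If it is incomplete, then EF is not p-optimal or $\mathrm L\ne\mathrm P$.*

*Proof.* EF p-simulates a system whenever the propositional translations of that system's soundness have EF proofs constructible in polynomial time [Cook, 1975; Krajíček and Pudlák, 1989]. Soundness is a true $\forall\Sigma^B_0$ sentence.

Suppose the test is complete. By item 3 and A2, $V^1$ proves this sentence from the $\Sigma^B_0$ hypothesis that a string codes a sufficiently long, polynomially bounded run of some non-halting machine $K$. Translate the proof by A4, substitute the actual run, and evaluate the hypothesis. This gives the required EF proofs.

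For the second claim, suppose EF is p-optimal. Given a finitely valid $\theta$, extend EF by accepting $1^n$ as a proof of $\|\theta\|_n$. Simulating this system yields EF proofs of the groundings in polynomial time. If $\mathrm L=\mathrm P$, they are computable in logarithmic space, so item 2 holds. ∎

We finally give a class on which the method is complete without any complexity assumption. A problem is *monadic STRIPS* if its fluents have arity at most one, its preconditions are quantifier-free and TC-free, its effects are add and delete lists over the action's parameters, and $I$ and $G$ are TC-free. Gripper with fixed rooms and grippers can be written in this form.

We use the following consequence of Leroux [2013]:

> If every marking in a Presburger set $S$ of a Petri net can reach a Presburger set $S'$, then there are words $w_1,\dots,w_r$ such that each marking in $S$ does so by a word in $w_1^*\cdots w_r^*$.

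Leroux proves the corresponding statement for Presburger subsets of the reachability set of one marking. To derive this form, reverse the net, prefix a generator for $S'$, apply his theorem, and erase the generator's transitions from the words. Blondin et al. [2020] use the same theory to obtain complete Presburger certificates for replicated systems.

**Theorem 4.** *If every instance of a monadic STRIPS problem is solvable, then the problem has a verified, qualitatively solvable abstraction with a scratchpad. An algorithm, given any monadic STRIPS problem, returns either such an abstraction or an unsolvable instance.*

*Proof.* The *type* of an object is the set of unary fluents that it satisfies. Form a Petri net with one place for each type and one for each valuation of the nullary fluents. The marking of a state counts the objects of each type, and puts one token on the current valuation.

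Take one transition for each action type, equality pattern on its parameters, choice of their types, and nullary valuation that together satisfy the precondition. $V^1$ proves that a transition enabled at the marking of a state is realized by a possible action with the corresponding effect.

By quantifier elimination for monadic logic, $I$ and $G$ are logically equivalent to Boolean combinations of nullary atoms and statements "at least $j$ objects have type $T$". So, provably in $V^1$, they correspond to Presburger sets $S$ and $S'$ of markings. Choose $w_1,\dots,w_r$ as above.

Let $h_w$ be the least marking at which a word $w$ can fire, and let $\Delta_w$ be its effect. For $\ell\ge1$, the word $w^\ell$ fires from $c$ iff
$$c\ge h_w\quad\text{and}\quad c+(\ell-1)\Delta_w\ge h_w .$$
So the existence of suitable exponents for every $c\in S$ is a true Presburger sentence. The numbers of $V^1$ satisfy Presburger arithmetic, which is a complete theory. Hence $V^1$ proves this sentence.

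The two inequalities imply $c+i\Delta_w\ge h_w$ for all $i<\ell$. One $\Sigma^B_1$ induction for each word therefore builds the plan. Thus $V^1\vdash Solv(\mathcal G)$, and Theorem 1 applies.

The algorithm searches in parallel for an unsolvable instance and for a verified abstraction with a qualitative solution. Exactly one search succeeds. ∎

The decidability of the underlying Petri net question is already contained in Leroux's work. Theorem 4 adds that the first-order test and a QNP solver always suffice to certify a positive answer.

**Example 1 cont'd.** *Pairs* is monadic STRIPS, so it has a verified, qualitatively solvable abstraction. The scratchpad is necessary for this.

**Proposition 4.** *Under either semantics, Pairs has no memoryless abstraction that is sound and solvable.*

*Proof.* Suppose it has one, with solution $\pi$. The instances are pure sets, so each sentence with TC has the same truth value in all sufficiently large instances. All large instances therefore have the same non-goal qualitative state, and $\pi$ chooses the same action $a$ in them.

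By T2, $m(a)$ has an execution. It must change the state, since otherwise a valuation would repeat. So it removes $j\ge1$ objects, where $j$ is bounded in terms of the program.

By regression, "some execution of $m(a)$ removes exactly $j$ objects" is a sentence. For some $j\ge1$, it is therefore true in all large instances. Choose a large instance with $n-j$ odd. After this execution, $open$ is false and an odd number of objects is left, so the goal is unreachable. But soundness implies that continuing with $\pi$ reaches it. ∎

## 6 Conclusion

We characterized the g-planning problems that can be certified by first-order verification of QNP abstractions, for finite deterministic instances, iteration-free refinements and write-once memory. With QNPs, they are the problems whose solvability is provable in $V^1$. Bounded QNPs certify strictly more, and their completeness is equivalent to a uniform optimality property of Extended Frege. On monadic STRIPS problems, the method is complete.

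These results concern the existence of abstractions, and give no useful bounds on their size or on prover time. It remains to find a practical compilation from proofs to abstractions, to characterize the memoryless case, and to treat non-deterministic actions with trajectory constraints.
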